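# Regularization of Variational Inequality Problems without the $\mathbf P_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravindran and Gowda [17] proved that the regularizations $f_\varepsilon(x)=f(x)+\varepsilon x$, $\varepsilon>0$, of a continuous $\mathbf P_0$-function give uniquely solvable variational inequality problems on any box. We study how far the $\mathbf P_0$-property can be weakened. Let $K$ be a closed convex set such that the projection of $-K$ onto $K$ is bounded, for example a self-dual cone or a box with no free variable. We show that if $f$ is continuous and the normal map of $f_\varepsilon$ is locally one-to-one for every $\varepsilon$ in an open interval, then all these maps are global homeomorphisms. No monotonicity, growth, or coercivity condition is imposed. When $K$ is a polyhedron or a closed convex cone, this implication holds for all $f$ if and only if the recession cone of $K$ is contained in its dual or is a line. On every other polyhedron or closed convex cone, we construct a smooth $f$ whose regularized problems have at most one solution, and have none precisely for $\varepsilon$ in a prescribed nonempty compact subset of $(0,\infty)$.

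## 1 Introduction

Let $K$ be a nonempty closed convex set in $R^n$, let $f:K\to R^n$ be continuous, and let $q\in R^n$. The *Variational Inequality Problem* VI$(f,K,q)$ asks for an $x^*\in K$ with

$$\langle f(x^*)+q,\,x-x^*\rangle\ge0\quad\text{for all } x\in K. \tag{1}$$

We write SOL$(f,K,q)$ for its solution set and omit $q$ when it is zero. The case $K=R^n_+$ is the nonlinear complementarity problem (NCP). Following Megiddo and Kojima [16], we call $f$ *globally uniquely solvable* (GUS) if (1) has exactly one solution for every $q$.

Put $f_\varepsilon(x):=f(x)+\varepsilon x$. Suppose that $K$ is a box and $f$ is a $\mathbf P_0$-function, that is, any two points $x\ne y$ admit an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. Extending work of Facchinei [8] and of Facchinei and Kanzow [9], Ravindran and Gowda [17] established the following:

(a) VI$(f_\varepsilon,K)$ has a unique solution $x(\varepsilon)$, which is continuous in $\varepsilon>0$;

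(b) $x(\varepsilon)$ approaches SOL$(f,K)$ as $\varepsilon\to0$ if this set is nonempty and bounded;

(c) on boxes bounded below, the problem is linearly stable exactly when SOL$(f,K)$ is nonempty and bounded.

Their proof of (a) uses the $\mathbf P_0$-property twice, once for univalence and once for coercivity, and then applies the theorem of Banach and Mazur [1].

In this paper we replace the $\mathbf P_0$-property by a local condition that is necessary for the functions $f_\varepsilon$ to be GUS: their normal maps are locally one-to-one. Theorem 1 shows that this condition is also sufficient when $\Pi_K(-K)$ is bounded, where $\Pi_K$ is the projection onto $K$. Statements (a)–(c) follow on all such sets. For a continuously differentiable NCP, it suffices that the principal submatrices of $f'(x)$ *whose index sets contain the support of $x$* have no negative eigenvalue. At an interior point, this concerns the full Jacobian alone.

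Theorems 2 and 3 identify the polyhedra and cones on which the implication fails. Among boxes, these are the ones containing a half-plane. Thus a purely local hypothesis suffices for the NCP, whereas on the general boxes of [17] even global uniqueness does not give existence.

The closest earlier work is as follows. Megiddo and Kojima [16] characterized the GUS property of an NCP through what is now called the normal map [19], and reproved the sufficiency of Cottle's two-sided bounds on all principal minors [5]. Jacobian conditions that vary from face to face occur in the univalence theorems of Mas-Colell [15] and Garcia and Zangwill [12] for compact domains. On unbounded sets, existence has been obtained from the $\mathbf P_0$-property on Cartesian products [10], from uniform nonsingularity on symmetric cones [3], and from star monotonicity [2]. These are uniform or two-point conditions.

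Conditions on the real eigenvalues of the Jacobian alone are familiar from the Markus–Yamabe problem. Having no eigenvalue in $(-\infty,0]$ implies injectivity on $R^2$ (Fernandes, Gutierrez, and Rabanal [11]), but not on $R^n$ in general (Smyth and Xavier [20]). Our result holds in every dimension.

Our proof combines degree theory and path lifting with the idea of backward characteristics from the theory of conservation laws [6]. Indeed, a smooth branch $x(\varepsilon,q)$ of solutions satisfies the Burgers-type equation $\partial_\varepsilon x=(\partial_q x)\,x$.

## 2 Preliminary results

Throughout, $C$ is the recession cone of $K$, $C^*$ is its dual cone, and $\mathcal B$ is the open unit ball. For degree theory we refer to [14].

### 2.1 Non-obtuse sets

**Definition 1** *The set $K$ is non-obtuse if $b:=\sup\{\|\Pi_K(-y)\|:y\in K\}$ is finite.*

Since $\Pi_K$ is nonexpansive, this property is preserved under translations of $K$.

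**Proposition 1** *Let $K$ be non-obtuse and $y\in K$.*

*(a) For every $x\in K$, we have $\langle x,y\rangle\ge-b(\|x\|+\|y\|)$.*

*(b) If $h:K\to R^n$, $c\in R^n$, and $x\in\mathrm{SOL}(h,K,y+c)$, then*

$$\langle c,x\rangle\le b\|c\|+(\|h(x)\|+b)(\|x\|+b).$$

**Proof.** Let $k=\Pi_K(-y)$. Then $\|k\|\le b$ and

$$\langle y+k,\,x-k\rangle\ge0\quad(x\in K). \tag{2}$$

Expanding (2) gives (a). In (b) we have $\langle h(x)+y+c,x-k\rangle\le0$. Subtracting (2) yields $\langle c,x\rangle\le\langle c,k\rangle-\langle h(x)-k,x-k\rangle$, and the estimate follows. □

**Proposition 2**

*(a) If $K$ is non-obtuse, then $C\subseteq C^*$.*

*(b) If $K=K_0+C$ with $K_0$ compact, and $C\subseteq C^*$, then $K$ is non-obtuse.*

*(c) If $\langle u,v\rangle>0$ for all nonzero $u,v\in C$, then $K$ is non-obtuse.*

**Proof.** Fix $x^0\in K$.

(a) For $u,v\in C$, apply Proposition 1(a) to $x^0+\lambda u$ and $x^0+\lambda v$, and let $\lambda\to\infty$.

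(b) For $u\in C$, write $x=\Pi_K(-u)=k+v$ with $k\in K_0$ and $v\in C$. From $\|x+u\|\le\|k+u\|$ we get $\|x\|^2\le\|k\|^2-2\langle u,v\rangle\le\|k\|^2$. Hence $\Pi_K(-C)$ is bounded, and by nonexpansiveness so is $\Pi_K(-K)$.

(c) Suppose that $y^j\in K$ and that $x^j=\Pi_K(-y^j)$ tends to infinity. Then so does $y^j$. From $\|x^j+y^j\|\le\|x^0+y^j\|$ we get $2\langle x^j,y^j\rangle\le\|x^0\|^2+2\langle x^0,y^j\rangle$. Dividing by $\|x^j\|\|y^j\|$ and passing to a subsequence produces unit vectors $u,v\in C$ with $\langle u,v\rangle\le0$, a contradiction. □

**Remark 1** Polyhedra and closed convex cones have the form $K_0+C$. In particular, the orthant, the second-order cone, and the semidefinite cone are non-obtuse. A box $K_1\times\cdots\times K_n$ is non-obtuse if and only if no $K_i$ equals $R$.

### 2.2 A local uniqueness property

The normal map of $f_\varepsilon$ is

$$G_\varepsilon(z):=f_\varepsilon(\Pi_Kz)+z-\Pi_Kz\quad(z\in R^n).$$

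The map $z\mapsto(\Pi_Kz,-G_\varepsilon(z))$ is a homeomorphism from $R^n$ onto $\{(x,q):x\in\mathrm{SOL}(f_\varepsilon,K,q)\}$. Its inverse is

$$z=x-f_\varepsilon(x)-q. \tag{3}$$

Thus $f_\varepsilon$ is GUS exactly when $G_\varepsilon$ is bijective. Different values of $\varepsilon$ are linked by the identity

$$G_{\varepsilon-s}(z)+(q+s\,\Pi_Kz)=G_\varepsilon(z)+q. \tag{4}$$

**Definition 2** *The function $f_\varepsilon$ has the local uniqueness property if $G_\varepsilon$ is one-to-one on a neighborhood of each point of $R^n$.*

Equivalently, whenever $x^*\in\mathrm{SOL}(f_\varepsilon,K,q^*)$, some neighborhood of $x^*$ contains at most one solution of VI$(f_\varepsilon,K,q)$ for each $q$ near $q^*$.

**Proposition 3** *Let $f_\varepsilon$ have the local uniqueness property for every $\varepsilon$ in an open interval $J$.*

*(a) If $\varepsilon\in J$, $\Omega$ is bounded and open, and $G_\varepsilon+q$ has no zero on $\partial\Omega$, then it has exactly $|\deg(G_\varepsilon+q,\Omega,0)|$ zeros in $\Omega$.*

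*(b) The map $\Phi(z,\varepsilon):=(-G_\varepsilon(z),\varepsilon)$ is a local homeomorphism of $R^n\times J$ into itself.*

**Proof.** (a) A continuous one-to-one map of a closed ball has degree $\pm1$ at the image of each interior point. The sign is the same for all these points, because the image of the open ball is connected and misses the image of the sphere. So the local index of $G_\varepsilon$ is locally constant, hence constant on $R^n$. The zeros in $\overline\Omega$ are finite in number, and additivity of the degree gives (a).

(b) Given $(z,\varepsilon)$, choose an open ball $\Omega$ around $z$ on whose closure $G_\varepsilon$ is one-to-one. For $(z',\varepsilon')$ near $(z,\varepsilon)$, the nearness property of the degree gives $\deg(G_{\varepsilon'},\Omega,G_{\varepsilon'}(z'))=\pm1$. By (a), $z'$ is the only point of $\Omega$ with this image. Hence $\Phi$ is locally one-to-one, and invariance of domain applies. □

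A *lift* of a path $r\mapsto(q(r),\varepsilon(r))$ in $R^n\times J$ is a continuous curve $z(r)$ with $G_{\varepsilon(r)}(z(r))+q(r)=0$. Since $\Phi$ is a local homeomorphism, lifts have the following standard properties.

(L1) Two lifts of a path that agree at one point agree everywhere.

(L2) If a path on $[0,r_1]$ has a lift on $(0,r_1]$ with a cluster point as $r\downarrow0$, then this lift extends to $[0,r_1]$.

(L3) If a path on a compact interval has a lift, then all uniformly nearby paths have lifts uniformly near the given one.

For (L1), the set of agreement is open and closed. For (L2), use the local inverse of $\Phi$ at the cluster point together with (L1). For (L3), cover the lift by finitely many open sets on which $\Phi$ is one-to-one, and apply the local inverses in succession.

For boxes, local uniqueness can be tested by the following form of Robinson's strong regularity condition [18]. Put $\alpha(x):=\{i:x_i\in\operatorname{int}K_i\}$.

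**Proposition 4** *Let $K$ be a box and let $f$ be continuously differentiable near $K$. Suppose that*

$$\det\big(f'(x)_{\beta\beta}+\varepsilon I\big)>0\quad\text{for all }x\in K\text{ and all nonempty }\beta\supseteq\alpha(x). \tag{5}$$

*Then $f_\varepsilon$ has the local uniqueness property.*

**Proof.** Let $x=\Pi_Kz$. For $z^1,z^2$ near $z$ we have $\Pi_Kz^1-\Pi_Kz^2=D(z^1-z^2)$, where $D$ is diagonal, $0\le D_{ii}\le1$, and $D_{ii}=1$ for $i\in\alpha(x)$. Therefore

$$G_\varepsilon(z^1)-G_\varepsilon(z^2)=\big[f_\varepsilon'(x)D+I-D\big](z^1-z^2)+o(\|z^1-z^2\|).$$

The determinant of the bracketed matrix is affine in each $D_{ii}$. By (5), it is positive when all $D_{ii}\in\{0,1\}$. So these matrices lie in a compact set of nonsingular matrices, and $G_\varepsilon$ is one-to-one near $z$. □

### 2.3 A continuation property

In this subsection, $K$ is non-obtuse and unbounded, $0\in K$, and $f_\varepsilon$ has the local uniqueness property for all $\varepsilon$ in an open interval $J$. We single out one branch of solutions and show that it cannot escape to infinity.

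Choose $e$ in the relative interior of $C$. For nonzero $u\in C$ and small $t>0$, we have $e-tu\in C\subseteq C^*$, so $\langle e,u\rangle>0$. Normalize $\|e\|=1$. The sets

$$K_M:=\{x\in K:\langle e,x\rangle\le M\}$$

are then compact. We call $\langle e,\Pi_Kz\rangle$ the *height* of $z$. We will use repeatedly that

$$\textstyle\sum_i\lambda_ix^i+re\in K\quad\text{if } x^i\in K,\ \lambda_i\ge0,\ \sum_i\lambda_i\le1,\ r\ge0. \tag{6}$$

Fix $\varepsilon^*\in J$ and a closed ball $Q$ centered at the origin. Choose $0<\delta\le1/(n+1)$ with $J_0:=[\varepsilon^*-(n+1)\delta,\varepsilon^*]\subset J$. For $M\ge0$ put

$$A(M):=\max\{(\|f_\varepsilon(x)+q\|+\|x\|+b)^2:\ x\in K_M,\ q\in Q,\ \varepsilon\in J_0\}.$$

Finally, let

$$S:=(Q+K)\times J_0,\qquad\rho:=A(b+1)+1,\qquad\Omega:=\{z:\langle e,\Pi_Kz\rangle<b+1\}.$$

**Lemma 1** *For $(p,\varepsilon)\in S$ and $r\ge\rho$, the equation $G_\varepsilon(z)+p+re=0$ has exactly one solution in $\Omega$. This solution is continuous in $(p,\varepsilon,r)$.*

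**Proof.** Write $p=q+y$ with $q\in Q$ and $y\in K$. For $0\le t\le1$, let $h_t(x)=t(f_\varepsilon(x)+q)+(1-t)x$ and

$$H_t(z)=h_t(\Pi_Kz)+y+re+z-\Pi_Kz.$$

Suppose that $H_t(z)=0$ with $z\in\overline\Omega$. Then $x=\Pi_Kz$ lies in the compact set $K_{b+1}$, so $z$ is bounded independently of $t$. Moreover, $x\in\mathrm{SOL}(h_t,K,y+re)$. Proposition 1(b) with $c=re$ gives $r\langle e,x\rangle\le rb+A(b+1)$, whence $z\in\Omega$.

The map $H_0(z)=z+y+re$ has its zero in $\Omega$, because $\|\Pi_K(-y-re)\|\le b$. By homotopy invariance, $H_1$ has degree one on the intersection of $\Omega$ with any large ball. Proposition 3(a) gives existence and uniqueness. Continuity follows from Proposition 3(b), since $\Omega$ is open. □

A *tail* of $(p,\varepsilon)\in S$ is a lift $z(r)$ of the ray $(p+re,\varepsilon)$, $0\le r<\infty$, such that $z(r)\in\Omega$ for $r\ge\rho$. By Lemma 1 and (L1), a point has at most one tail. A shift $z(r_1+\cdot)$ of a tail, with $r_1\geq 0$, is the tail of $(p+r_1e,\varepsilon)$. By Lemma 1 and (L3), the points having a tail form a relatively open subset of $S$, on which the tails vary continuously, uniformly on $[0,\rho]$.

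For $M\ge b+1$, let $U_M$ be the set of points of $S$ having a tail whose height is everywhere less than $M$. Let $Z_M:=S\setminus U_M$. The sets $Z_M$ are closed and decrease as $M$ increases. By Lemma 1,

$$(p+re,\varepsilon)\in U_M\quad\text{whenever }(p,\varepsilon)\in S\text{ and }r\ge\rho. \tag{7}$$

**Lemma 2** *Suppose that $(p,\varepsilon)\in Z_M$ and that $(p+re,\varepsilon)\in U_M$ for all $r>0$. Then there is an $x\in\mathrm{SOL}(f_\varepsilon,K,p)$ with $\langle e,x\rangle=M$ such that, for all small $s>0$, the point $(p+sx,\varepsilon-s)$ belongs to $Z_M$ provided it belongs to $S$.*

**Proof.** The tails of the points $(p+re,\varepsilon)$ fit together into a lift $z(r)$, $r>0$, of height less than $M$. By (3) and the compactness of $K_M$, this lift is bounded as $r\downarrow0$. By (L2), it extends to a tail of $(p,\varepsilon)$. Since $(p,\varepsilon)\notin U_M$, the height of $z(0)$ is exactly $M$. Put $x=\Pi_Kz(0)$.

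If $s$ is small and $(p+sx,\varepsilon-s)\in S$, this point has a tail whose initial point is near $z(0)$. By (4), $z(0)$ solves the same equation as that initial point. Since $\Phi$ is locally one-to-one, the two coincide. So the new tail reaches height $M$. □

Define $M_1\ge\cdots\ge M_{n+1}$ by

$$M_{n+1}:=2n(b+1),\qquad M_{j-1}:=M_j+A(M_j)/\delta. \tag{8}$$

The next result takes the place of the coercivity property in [17].

**Proposition 5** *For every $q\in Q$, we have $(q,\varepsilon^*)\in U_{M_1}$.*

**Proof.** Suppose that $(q,\varepsilon^*)\in Z_{M_1}$. We will produce $n+1$ nearly orthogonal vectors in $R^n$. Precisely, for $j=1,\dots,n+1$ we construct $x^j\in K$ and $r_j\ge0$ such that

$$\langle e,x^j\rangle=M_j,\qquad\langle x^i,x^j\rangle\le b\|x^i\|+A(M_j)/\delta\quad(i<j), \tag{9}$$

and

$$\big(q+\delta(x^1+\cdots+x^j)+r_je,\ \varepsilon^*-j\delta\big)\in Z_{M_j}. \tag{10}$$

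Assume that this has been done for all indices less than $j$. Put $r_0=0$ and

$$p=q+\delta(x^1+\cdots+x^{j-1}),\qquad\varepsilon=\varepsilon^*-(j-1)\delta.$$

Then $(p+r_{j-1}e,\varepsilon)\in Z_{M_j}$. This is our supposition if $j=1$, and follows from (10) and $M_{j-1}\ge M_j$ otherwise.

Let $X$ be the set of points of $K$ satisfying the conditions imposed on $x^j$ in (9). It is compact and convex. With the convention $0X=\{0\}$, even if $X$ is empty, define

$$\mathcal T:=\{(r,s,c):\ r\ge0,\ 0\le s\le\delta,\ c\in sX,\ (p+c+re,\varepsilon-s)\in Z_{M_j}\}.$$

By (6), the first three conditions already imply $(p+c+re,\varepsilon-s)\in S$. The set $\mathcal T$ is closed, it contains $(r_{j-1},0,0)$, and by (7) it is bounded. Let $(r,s,c)$ maximize $r+s$ on $\mathcal T$.

Since $r$ cannot be increased, Lemma 2 applies at $(p+c+re,\varepsilon-s)$. It provides

$$x\in\mathrm{SOL}(f_{\varepsilon-s},K,p+c+re)\quad\text{with}\quad\langle e,x\rangle=M_j.$$

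For each $i<j$, we can use (6) to write $p+c+re=q+y+\delta x^i$ with $y\in K$. Proposition 1(b), applied to $h=f_{\varepsilon-s}+q$, gives

$$\delta\langle x^i,x\rangle\le\delta b\|x^i\|+A(M_j).$$

Thus $x\in X$.

Suppose that $s<\delta$. For small $s'>0$, convexity gives $c+s'x\in(s+s')X$, and Lemma 2 gives $(r,s+s',c+s'x)\in\mathcal T$. This contradicts maximality. Hence $s=\delta$, and $x^j:=c/\delta$ and $r_j:=r$ satisfy (9) and (10).

Now let $u^j=x^j/\|x^j\|$, noting that $\|x^j\|\ge M_j$. For $i<j$, (8) gives $\|x^i\|\ge A(M_j)/\delta$. By Proposition 1(a) and (9),

$$-\frac{2b}{M_j}\le\langle u^i,u^j\rangle\le\frac{b+1}{M_j}.$$

Therefore $|\langle u^i,u^j\rangle|<1/n$ for $i\ne j$. The Gram matrix of $u^1,\dots,u^{n+1}$ is then strictly diagonally dominant, hence nonsingular. This is impossible in $R^n$. □

## 3 The Main Result

**Theorem 1** *Let $K$ be a non-obtuse closed convex set, $f:K\to R^n$ a continuous function, and $J$ an open interval. Suppose that $f_\varepsilon$ has the local uniqueness property for every $\varepsilon\in J$. Then* VI$(f_\varepsilon,K,q)$ *has exactly one solution $x(\varepsilon,q)$ for every $\varepsilon\in J$ and $q\in R^n$, and this solution is jointly continuous in $(\varepsilon,q)$.*

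**Proof.** Fix $\varepsilon^*\in J$ and write $G=G_{\varepsilon^*}$. If $K$ is bounded, then $G(z)-z$ is bounded. So $G$ is a proper local homeomorphism of $R^n$, and hence a homeomorphism [1].

Let $K$ be unbounded. Translating $K$ and $f$ changes $f_\varepsilon$ only by a constant vector, so we may assume $0\in K$. By Proposition 5, every point $(q,\varepsilon^*)$ has a tail. This tail does not depend on the ball $Q\ni q$: the tails obtained from two balls agree for large $r$ by Lemma 1, and hence everywhere by (L1).

The initial points of these tails define a continuous map $\sigma:R^n\to R^n$ with $G(\sigma(q))+q=0$. Its range is

$$\{z:\sigma(-G(z))=z\}.$$

This set is closed, and it is open because $G$ is locally one-to-one. It is therefore all of $R^n$, so $G$ is bijective.

Since $\varepsilon^*$ was arbitrary, $\Phi$ is a bijective local homeomorphism. Continuity of its inverse gives the last assertion. □

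**Remark 2** The interval $J$ cannot be replaced by a single point. For $K=R_+$ and $f(x)=-\exp(-x)$, the normal map $G_0$ is one-to-one, but VI$(f,K)$ has no solution.

To obtain statements (a)–(c) of the Introduction, we recall two notions. As in [8] and [17], VI$(f,K)$ is *linearly stable* if for each $\gamma>0$ there is a $\delta>0$ with the following property: whenever $g$ is continuous and $\|g(x)-f(x)\|\le\delta(1+\|x\|)$ on $K\cap(\mathrm{SOL}(f,K)+\gamma\mathcal B)$, the problem VI$(g,K)$ has a solution in that set.

A continuous map $G:R^n\to R^n$ is *weakly univalent* if it is a limit of continuous one-to-one maps, uniformly on bounded sets. We use two known facts about such a map.

(W1) If $G^{-1}(0)$ is nonempty and compact, then it is connected. Moreover, if $\gamma>0$ and a weakly univalent $H$ is close enough to $G$ on the closure of $G^{-1}(0)+\gamma\mathcal B$, then $\emptyset\ne H^{-1}(0)\subseteq G^{-1}(0)+\gamma\mathcal B$ (Theorem 1, [17]).

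(W2) A nonempty compact and relatively open subset of $G^{-1}(0)$ equals $G^{-1}(0)$ (Gowda and Sznajder [13]).

**Corollary 1** *Let $K$ be non-obtuse, let $f$ be continuous, and let $f_\varepsilon$ have the local uniqueness property for every $\varepsilon>0$.*

*(a) For each $\varepsilon>0$,* VI$(f_\varepsilon,K)$ *has a unique solution $x(\varepsilon)$, and $x(\varepsilon)$ is continuous in $\varepsilon$.*

*(b) If $\mathrm{SOL}(f,K)$ is nonempty and bounded, then it is connected and $\operatorname{dist}(x(\varepsilon),\mathrm{SOL}(f,K))\to0$ as $\varepsilon\to0$.*

*(c)* VI$(f,K)$ *is linearly stable if and only if $\mathrm{SOL}(f,K)$ is nonempty and bounded.*

**Proof.** Theorem 1 gives (a) and shows that $G_0=\lim_{\varepsilon\downarrow0}G_\varepsilon$ is weakly univalent. By (3), $G_0^{-1}(0)$ is homeomorphic to SOL$(f,K)$. So (b) follows from (W1) and the nonexpansiveness of $\Pi_K$.

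For the "if" part of (c), we follow [17]. Let $O=G_0^{-1}(0)+\gamma\mathcal B$. For small $\varepsilon$, the homeomorphism $G_\varepsilon$ is close to $G_0$ on $\overline O$ and has its zero in $O$. Hence $\deg(G_0,O,0)=\pm1$. The set $\Pi_K(O)$ is bounded and lies in $\mathrm{SOL}(f,K)+\gamma\mathcal B$. For small $\delta$, the normal map of any admissible $g$ therefore has the same degree, and so has a zero in $O$.

Conversely, linear stability with $g=f$ shows that SOL$(f,K)$ is nonempty. Suppose that it is unbounded. In a locally compact Hausdorff space, every compact component lies in a compact open set. So by (W2), SOL$(f,K)$ has an unbounded component $Y$.

Fix $\delta>0$. For $a\in R^n$, put $t(a)=\delta/(1+\|a\|)$ and $R(a)=x(t(a),-t(a)a)$. The map $R$ is continuous and fixes each point of $Y$. Thus

$$N=\{a:\|R(a)-a\|<1\}$$

is an open neighborhood of $Y$. Cover $Y$ by a locally finite family of open balls in $N$, each meeting $Y$ and of radius at most one. Their intersection graph is connected, infinite, and locally finite, so it contains an infinite simple path by König's lemma. Joining the centers and reparametrizing gives a continuous curve $a:[0,\infty)\to N$ with $\|a(\tau)\|\ge\tau+1$. Define

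$$g(x)=f(x)+t(a)(x-a),\quad\text{where } a=a(\|x\|).$$

Then $\|g-f\|\le2\delta$ on $K$. A solution $x$ of VI$(g,K)$ would equal $R(a)$, giving $\|x\|>\|a\|-1\ge\|x\|$. So VI$(g,K)$ has no solution. Since $\delta$ is arbitrary, this contradicts linear stability. □

**Remark 3** The proofs of (b) and (c) work on any closed convex set on which all $f_\varepsilon$, $\varepsilon>0$, are GUS. In particular, for $\mathbf P_0$-functions, the assumption in Theorem 2(c) of [17] that the box is bounded below can be dropped.

Combining Proposition 4 with the results above gives the following.

**Corollary 2** *Let $K$ be a box with no $K_i$ equal to $R$, and let $f$ be continuously differentiable near $K$.*

*(a) If $f'(x)_{\beta\beta}$ has no negative real eigenvalue for any $x\in K$ and nonempty $\beta\supseteq\alpha(x)$, then all conclusions of Corollary 1 hold.*

*(b) If (5) holds for all $\varepsilon$ in a neighborhood of zero, then $f$ is GUS.*

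**Remark 4** Part (b) includes the case in which all principal minors of $f'(x)$ lie between two positive constants, treated for the NCP in [5] and [16]. To illustrate (a), take $K=R^2_+$ and

$$f(x)=(-x_1x_2-x_2^2,\ x_1x_2).$$

For $x\in K$ and $\varepsilon>0$, we have $\det(f'(x)+\varepsilon I)=\varepsilon^2+\varepsilon(x_1-x_2)+2x_2^2>0$. Also, $\partial f_i/\partial x_i$ vanishes on the $i$th axis. So (a) applies. Yet no $f_\varepsilon$ is a $\mathbf P_0$-function on $K$, because its first component decreases in $x_1$ when $x_2>\varepsilon$.

## 4 Sharpness of the Main Result

We now show that an obtuse angle in the recession cone destroys existence, even when uniqueness holds globally and the original problem has a solution.

**Theorem 2** *Let $K$ be a closed convex set whose recession cone contains two linearly independent vectors with negative inner product. Let $E$ be a nonempty compact subset of $(0,\infty)$. Then there is a $C^\infty$ function $f:R^n\to R^n$ such that for every $\varepsilon\ge0$:*

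*(a)* VI$(f_\varepsilon,K,q)$ *has at most one solution for each $q$;*

*(b)* VI$(f_\varepsilon,K)$ *has a solution if and only if $\varepsilon\notin E$.*

**Proof.** We modify a strongly monotone function inside a wedge contained in $K$.

*Step 1: the wedge.* Write the affine hull of $K$ as $a+V$, with $V$ a subspace and $a\perp V$. Vectors orthogonal to $V$ do not affect (1). Working in $V$, we may therefore assume that $\operatorname{int}K\neq\emptyset$.

Choose orthonormal coordinates $x=(\xi,y)$, with $\xi=(x_1,x_2)$ and $y\in R^{n-2}$, such that $W\times\{0\}\subseteq C$, where

$$W=\operatorname{cone}\{(1,-\theta),(-\theta,1)\},\qquad0<\theta<1.$$

(If $n=2$, the variable $y$ is absent and the cutoff $\chi$ below equals $1$.) Put $c=2/\theta$ and $d(\xi)=x_2+\min\{x_1/c,\,cx_1\}$. The cone $\{d\ge0\}$ is generated by $(1,-\theta/2)$ and $(-\theta/2,1)$, so its nonzero points are interior to $W$. By homogeneity, there is an $\eta\in(0,1]$ with $d(\xi)+\eta\|\xi\|\le0$ for all $\xi\notin W$.

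Multiplying $f$ by $\lambda>0$ replaces $E$ by $\lambda E$, so we may assume $E\subset(0,\eta/4]$. Choose $(\xi^0,y^0)\in\operatorname{int}K$ and $\gamma>0$ so small that

$$D:=(\xi^0+W)\times\{y:\|y-y^0\|<\gamma\}\subseteq\operatorname{int}K.$$

Since $d(\xi)+\eta\|\xi\|$ is Lipschitz, there is a constant $L$ with

$$d(\xi)+\eta\|\xi\|\le L-3\quad\text{for }\xi\notin\xi^0+W. \tag{11}$$

*Step 2: the function.* Let $\kappa$ be the convolution of $t_+=\max\{t,0\}$ with an even $C^\infty$ probability density supported in $[-1,1]$. Then $0\le\kappa'\le1$, $\kappa(t)\ge t_+$, and $\kappa(t)=0$ for $t\le-1$. Put

$$\psi(x_1)=x_1/c-(c-1/c)\,\kappa(-x_1)-L,\qquad w^0(\xi)=x_2+\psi(x_1).$$

Then $1/c\le\psi'\le c$ and $w^0\le d-L$. Next put

$$\ell_s(\xi)=s^2x_1/c-(2s+s^2)x_2,\qquad m=\min_{s\in E}\ell_s,\qquad w^1=m*\varphi-\frac1{1+\exp(x_1)},$$

where $\varphi$ is an even $C^\infty$ probability density supported in the unit disc. For $s\in E$, the function $\ell_s$ is linear with gradient of norm at most $4s\le\eta$. Hence $m-1\le m*\varphi\le m$, and

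$$-\eta\|\xi\|-2\le w^1(\xi)<m(\xi). \tag{12}$$

Let $\chi(y)\in[0,1]$ be a $C^\infty$ function equal to $1$ for $\|y-y^0\|\le\gamma/2$ and to $0$ for $\|y-y^0\|\ge\gamma$. With $\Lambda=1+2\|y^0\|/\gamma$, define

$$w=w^0-\chi(y)\,\kappa(w^0-w^1),$$

$$f(x)=\big(c(w-x_2),\ w,\ \Lambda(y-y^0)\big),\qquad g(x)=\big(c(w^0-x_2),\ w^0,\ \Lambda(y-y^0)\big).$$

By (11) and (12), $w^0-w^1\le-1$ outside $\xi^0+W$. Thus $f=g$ outside $D$.

The symmetric part of $g'$ is block diagonal, with blocks

$$\begin{pmatrix}c\psi'&\psi'/2\\ \psi'/2&1\end{pmatrix}\quad\text{and}\quad\Lambda I.$$

The first block has bounded positive trace and determinant $\psi'(c-\psi'/4)\ge3/4$. So $g$ is strongly monotone.

*Step 3: for $\varepsilon\ge0$, the map $f_\varepsilon$ is one-to-one on $R^n$, and it has a zero if and only if $\varepsilon\notin E$.* The value $f_\varepsilon(x)$ determines $y$, as well as

$$(f_\varepsilon)_1-c(f_\varepsilon)_2=\varepsilon x_1-c(1+\varepsilon)x_2.$$

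These quantities are constant exactly on the lines with direction $(v,0)$, where $v=(c(1+\varepsilon),\varepsilon)$. Along such a line, $(f_\varepsilon)_2=w+\varepsilon x_2$ has derivative $\partial_vw+\varepsilon^2$. Direct computation gives

$$\partial_vw^0+\varepsilon^2\ge1,\qquad\ell_s(v)+\varepsilon^2=(s-\varepsilon)^2. \tag{13}$$

So $m+\varepsilon x_2$ increases along $v$ at a rate of at least $\operatorname{dist}(\varepsilon,E)^2$. Convolution preserves this bound, and the last term of $w^1$ has positive derivative along $v$. Hence $\partial_vw^1+\varepsilon^2>\operatorname{dist}(\varepsilon,E)^2$.

At each point, $\partial_vw$ is a convex combination of $\partial_vw^0$ and $\partial_vw^1$. Thus $\partial_vw+\varepsilon^2>0$, and $f_\varepsilon$ is one-to-one. If $\varepsilon\notin E$, this derivative is bounded away from zero, and $f_\varepsilon$ is onto.

Now let $\varepsilon\in E$ and suppose that $f_\varepsilon(x)=0$. Then $\xi=\lambda v$ for some $\lambda\in R$, and $\|y-y^0\|=\varepsilon\|y^0\|/(\Lambda+\varepsilon)\le\gamma/2$. So $\chi(y)=1$ and $w\le w^1<\ell_\varepsilon$ at $x$. By (13),

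$$0=w+\varepsilon x_2<\lambda\big(\ell_\varepsilon(v)+\varepsilon^2\big)=0,$$

a contradiction.

*Step 4: the variational inequality.* Fix $\varepsilon\ge0$ and $q$. By strong monotonicity, $g_\varepsilon+q$ has a unique zero $\bar x\in R^n$, and VI$(g_\varepsilon,K,q)$ has a unique solution $\hat x$. Outside $D$, the problems VI$(f_\varepsilon,K,q)$ and VI$(g_\varepsilon,K,q)$ have the same solutions. Inside $D\subseteq\operatorname{int}K$, their solutions are the zeros of $f_\varepsilon+q$ and of $g_\varepsilon+q$, respectively.

If $\bar x\in D$, then $\hat x=\bar x$. In this case VI$(f_\varepsilon,K,q)$ has no solution outside $D$, and $f_\varepsilon+q$ has no zero there. So $\mathrm{SOL}(f_\varepsilon,K,q)$ is the zero set of $f_\varepsilon+q$.

If $\bar x\notin D$, then $\hat x\notin D$, and by Step 3, $\bar x$ is the only zero of $f_\varepsilon+q$. So $\mathrm{SOL}(f_\varepsilon,K,q)=\{\hat x\}$.

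In both cases there is at most one solution, and there is one exactly when $f_\varepsilon+q$ has a zero in $R^n$. Step 3 completes the proof. □

Together with a lemma in the Appendix, this gives a complete answer for a class of sets that includes all polyhedra and all closed convex cones.

**Theorem 3** *Let $K=K_0+C$ be a closed convex set, with $K_0$ compact and $C$ its recession cone. The following are equivalent:*

*(i) For every continuous $f$ and every open interval $J$, if all $f_\varepsilon$ with $\varepsilon\in J$ have the local uniqueness property, then they are all GUS.*

*(ii) For every $C^\infty$ function $f$, if* VI$(f_\varepsilon,K,q)$ *has at most one solution for all $\varepsilon>0$ and all $q$, then* VI$(f_\varepsilon,K)$ *has a solution for all $\varepsilon>0$.*

*(iii) Either $C\subseteq C^*$ or $C$ is a line.*

*In particular, these statements fail for a box exactly when some $K_i$ equals $R$ and another $K_j$ is unbounded.*

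**Proof.** The implication (i) ⟹ (ii) is immediate. The implication (iii) ⟹ (i) follows from Proposition 2(b) and Theorem 1 when $C\subseteq C^*$, and from Lemma 3 when $C$ is a line.

Suppose that (iii) fails, and take $u,v\in C$ with $\langle u,v\rangle<0$. If they are linearly dependent, then $C$ contains the line through $u$ and also a vector $u'$ outside that line. In that case, replace $v$ by $v+tu'$ for a small $t>0$. Theorem 2 now shows that (ii) fails. □

**Remark 5** For general convex sets, the hypothesis of Theorem 1 cannot be weakened to $C\subseteq C^*$. Take $K=\{x\in R^2_+:x_1x_2\ge1\}$, for which $C=R^2_+$, and

$$f(x)=\left(\frac1{x_2}-\frac23x_2^3-x_1,\ -\frac1{x_1}-x_2\right).$$

For $\varepsilon=1$, the second component of $f_\varepsilon$ is negative on $K$, so VI$(f_\varepsilon,K)$ has no solution.

Nevertheless, local uniqueness holds for all $\varepsilon>0$. We have $\det f_\varepsilon'(x)=(\varepsilon-1)^2+(2x_2^2+x_2^{-2})/x_1^2>0$ on $K$. At $x\in\partial K$, the tangent vector $\tau=(x_1,-x_2)$ satisfies $\langle f_\varepsilon'(x)\tau,\tau\rangle=\varepsilon\|\tau\|^2$. If $\Pi_Kz=x$, each matrix $D$ in the generalized Jacobian of $\Pi_K$ at $z$ equals $\operatorname{diag}(t,0)$ or $\operatorname{diag}(1,t)$ in the tangent–normal basis, with $0\le t\le1$. Hence $\det[f_\varepsilon'(x)D+I-D]$ is a convex combination of $1$, $\varepsilon$, and $\det f_\varepsilon'(x)$. So the generalized Jacobian of $G_\varepsilon$ at each point consists of nonsingular matrices, and $G_\varepsilon$ is locally one-to-one by Clarke's inverse function theorem [4].

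## 5 Appendix

**Lemma 3** *Suppose that $C$ is a line and that $f_\varepsilon$ has the local uniqueness property for all $\varepsilon$ in an open interval $J$. Then $f_\varepsilon$ is GUS for all $\varepsilon\in J$.*

**Proof.** Choose orthonormal coordinates $z=(z_1,z')$ with $K=R\times K'$ and $K'$ compact. Let $e=(1,0)$.

We first show that lines parallel to $e$ lift completely. Let $G_{\varepsilon^*}(z^*)+q^*=0$. By symmetry, it is enough to lift the ray $(q^*+re,\varepsilon^*)$, $r\ge0$, starting at $z^*$.

Let $N$ be a small closed ball around $p^*=(q^*,\varepsilon^*)$ in the hyperplane $\{(q,\varepsilon):q_1=q_1^*\}$. A local inverse of $\Phi$ assigns to each $p=(q,\varepsilon)\in N$ a starting point near $z^*$. Let $z(r,p)$, $0\le r<T(p)$, be the maximal lift of $(q+re,\varepsilon)$ from that point. By (L3), $T$ is lower semicontinuous and $z(r,p)$ is continuous.

Suppose that $T(p^*)<\infty$. For large $\Lambda$, the function $T(p)+\Lambda\|p-p^*\|$ attains its minimum at a relatively interior point $\bar p=(\bar q,\bar\varepsilon)$ of $N$. With $\bar T=T(\bar p)<\infty$, we have

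$$T(p)\ge\bar T-\Lambda\|p-\bar p\|\quad(p\in N). \tag{14}$$

By (L2) and maximality, $z(r,\bar p)$ has no cluster point as $r\uparrow\bar T$. By (3) and the compactness of $K'$, the first coordinate of $x=\Pi_Kz(r,\bar p)$ therefore satisfies $|x_1|\to\infty$.

For $r$ close to $\bar T$, consider the segment

$$\big(\bar q+re-tx/x_1,\ \bar\varepsilon+t/x_1\big),\qquad0\le t\le\bar T/2.$$

Its point with parameter $t$ is $p(t)+(r-t)(e,0)$, where $p(t)$ lies in the hyperplane and $\|p(t)-\bar p\|\le t(1+\|x'\|)/|x_1|$. For large $|x_1|$, we thus have $p(t)\in N$ and, by (14), $0<r-t<T(p(t))$.

Hence $z(r-t,p(t))$ is a lift of the segment. By (4), so is the constant $z(r,\bar p)$. By (L1),

$$z(r,\bar p)=z\big(r-\bar T/2,\ p(\bar T/2)\big)\longrightarrow z(\bar T/2,\bar p)\quad\text{as } r\uparrow\bar T,$$

a contradiction. So the lines lift completely.

Now fix $\varepsilon\in J$ and write $G_\varepsilon=(G^1,G')$ and $\Sigma=\{z:G^1(z)=0\}$. The lifted line through $z$ meets $\Sigma$ at exactly one point $\pi(z)$. By (L3), $\pi$ is a continuous retraction of $R^n$ onto $\Sigma$, so $\Sigma$ is connected. Each lifted line is mapped bijectively onto a line parallel to $e$. It remains to show that the local homeomorphism $G':\Sigma\to R^{n-1}$ is bijective. This is clear for $n=1$.

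For $n\ge2$, orient the manifold $\Sigma$ by means of $G'$, and put $h(z')=\pi(0,z')$. The map $G'\circ h=G'(0,\cdot)$ differs from the identity by a bounded function, so it is proper and has degree one. Hence $h$ is proper. Since $\Sigma$ is connected, $h$ has the same degree $k$ over every point of $\Sigma$ (Section VIII.4, [7]). By additivity, each point of a given fiber of $G'|_\Sigma$ contributes $k$ to the degree of $G'\circ h$. The contributions sum to one, so every fiber consists of exactly one point. □

**Concluding remarks** For the NCP, and more generally on non-obtuse sets, the existence, convergence, and linear stability results for Tikhonov regularization require only local uniqueness for the regularized problems. Theorem 3 gives the exact range of the underlying local-to-global implication among polyhedra and cones. We have not classified the general convex sets for which $C\subseteq C^*$ but $\Pi_K(-K)$ is unbounded; Remark 5 shows that the implication can fail there. We have also treated only the Tikhonov regularization, which corresponds to the point mass at the origin in the integral regularization of [17].
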